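# The Square Root Threshold for Vertex Capacitated In-Tree Packing on Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many rooted spanning arborescences can be packed in polynomial time into an acyclic digraph when every edge consumes capacity at its two ends and no vertex capacity may be exceeded. Imahori et al. showed that packing a single arborescence is strongly NP-hard. We determine how far this hardness extends. On acyclic graphs with $n$ vertices, it is NP-hard to find one arborescence even when $n^{1/2-\varepsilon}$ of them can be packed, for every fixed $\varepsilon>0$. The exponent $1/2$ is best possible: on acyclic graphs without parallel edges, a deterministic polynomial time algorithm packs at least $\lfloor \mathrm{OPT}^2/(\mathrm{OPT}+256n)\rfloor$ arborescences, and at least one whenever $\mathrm{OPT}\ge16\sqrt n$. We also prove lower bounds that match this guarantee, up to an arbitrarily small power of $n$, at every polynomial order of magnitude of $\mathrm{OPT}$.

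## 1 Introduction

This paper concerns the *vertex capacitated arborescence packing problem* of Imahori, Miyamoto, Hashimoto, Sasaki and Yagiura [10]. It models a sensor network that collects data along an in-tree in each round, where both sending and receiving use up battery power.

Let $G=(V,E)$ be a digraph with $n$ vertices and a root $r$. An *arborescence* is a spanning in-tree rooted at $r$. We are given head and tail consumptions $h,t:E\to\mathbb Q_+$ and capacities $b:V\to\mathbb Q_+$. Let $\delta^-(v)$ and $\delta^+(v)$ be the sets of edges entering and leaving $v$. For a vector $y$ indexed by edges, write $y(F):=\sum_{e\in F}y(e)$ and
$$c(y,v):=\sum_{e\in\delta^-(v)}h(e)y(e)+\sum_{e\in\delta^+(v)}t(e)y(e),$$
where missing coordinates are read as zero. A multiset of arborescences is a *packing* if its vector $y$ of edge multiplicities satisfies $c(y,v)\le b(v)$ for all $v\in V$. The largest size of a packing is denoted by $\mathrm{OPT}$.

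On acyclic graphs, the problem is solvable in linear time if $h\equiv0$, while deciding whether $\mathrm{OPT}\ge1$ is strongly NP-hard even if $t\equiv0$ [10]. The hardness proof uses bin packing. It leaves open whether a long schedule can be found for a network whose lifetime is known to be long. We answer this question as follows, where $\varepsilon>0$ is any small constant.

- packing one arborescence when many exist
  - on acyclic graphs with $\mathrm{OPT}\ge n^{1/2-\varepsilon}$: strongly NP-hard
  - on acyclic graphs with $\mathrm{OPT}\ge\sqrt{n/\log^{1+\varepsilon}n}$: not polynomially solvable, under the Exponential Time Hypothesis (ETH)
  - on acyclic graphs with $\mathrm{OPT}\ge16\sqrt n$: polynomially solvable
  - on general graphs with $\mathrm{OPT}\ge n^{1-\varepsilon}$: strongly NP-hard
- packing many arborescences on acyclic graphs with $\mathrm{OPT}\ge K=\lceil n^\kappa\rceil$
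  - for $1/2\le\kappa<1$: $\lfloor n^{2\kappa-1}/256\rfloor$ can be packed in polynomial time, and packing more than $n^{2\kappa-1+\varepsilon}$ is strongly NP-hard
  - for $\kappa\ge1$: $K-n$ can be packed in polynomial time, and packing more than $K-n^{1-\varepsilon}$ is strongly NP-hard

The lower bounds need no tail consumptions. The algorithm allows arbitrary head and tail consumptions on a graph without parallel edges. It is the main technical part of the paper, and it shows that the exponents in the acyclic lower bounds cannot be improved unless P = NP.

The closest earlier works are [10] and its extended version [9]. A heuristic based on linear programming is given in [15]. Reversing all edges turns the case $t\equiv0$ into the multiple topology broadcast problem studied by Nutov and Segal [14], who report constant ratio algorithms for several broadcast and convergecast problems. By Theorem 1, unless P = NP, no guarantee of the form $\lfloor\mathrm{OPT}/\beta\rfloor$ with constant $\beta$ can hold for multiple topology broadcast without restricting the instances or relaxing the capacities. We use no result of [14].

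The acyclic case contains a scheduling problem: process as many complete copies of a job set as possible on unrelated machines before a deadline. If the deadline may be stretched instead, a factor 2 suffices to process all copies, by the rounding of Lenstra, Shmoys and Tardos [13]. Azar, Panigrahi and Vardi [3] recently showed that this factor is optimal under the Almost-Exponential Time Hypothesis. A square root also arises in the related Santa Claus problem, as the gap of the configuration LP up to logarithmic factors [2, 5]. There it can be overcome, since an $O(n^\varepsilon)$-approximation exists [6]. For our problem it is the true threshold.

Section 2 treats the hardness of packing one arborescence, and Section 3 that of packing many. Section 4 presents the matching algorithm.

Throughout, graphs have no loops or parallel edges, every vertex can reach $r$, and $\mathrm{OPT}$ is finite. Fixed constants are rational. A packing is output as a list of arborescences with multiplicities.

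## 2 Packing One Arborescence When Many Exist

We begin by restating the acyclic problem in terms of vectors.

**Proposition 1** *Let $G$ be acyclic. A packing of size $k$ exists if and only if some $y\in\mathbb Z_+^E$ satisfies $y(\delta^+(v))=k$ for all $v\ne r$ and $c(y,v)\le b(v)$ for all $v$. The packing can be computed from $y$ in polynomial time.*

**Proof:** Necessity is clear. In an acyclic graph, any choice of one leaving edge at each $v\neq r$ is an arborescence [10, Proposition 1]. Choose such an arborescence in the support of $y$, subtract it as many times as possible, and repeat. Each repetition removes an edge from the support. □

All our acyclic lower bounds use one construction. It is the bin packing network of [10] with two item sizes and with restrictions on the bins that an item may enter. The small items are the edges of a graph, as in graph balancing [7].

Let $H$ be an undirected graph on a set $U$ of *bins*. Let $X_1,\dots,X_s$ be disjoint nonempty subsets of $U$, and let $d\ge0$ be an integer, where $d=0$ or $s=1$. Put $B:=|U|(|U|+d)$. The instance has a root $r$, the bins, a vertex $w_e$ for each edge $e$ of $H$, and vertices $a_1,\dots,a_s$. Its edges are:

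- from each bin to $r$, with head consumption $0$;
- from each $w_e$ to both ends of $e$, with head consumption $1$;
- from each $a_j$ to $r$ and to every bin of $X_j$, with head consumption $B$.

There are no tail consumptions. Each bin has capacity $B$, the root has capacity $dB$, and all other capacities are $0$. The graph is acyclic.

**Lemma 1** *For this instance, $\mathrm{OPT}=d+\max_I\min_j|I\cap X_j|$, where $I$ ranges over the independent sets of $H$.*

**Proof:** Let $I$ be independent and $k:=d+\min_j|I\cap X_j|$. Send $a_j$ to the root $d$ times, and once to each of $k-d$ bins of $I\cap X_j$. Send $w_e$ $k$ times to an end of $e$ outside $I$, and send each bin $k$ times to $r$. A bin outside $I$ consumes at most $k|U|\le B$, so Proposition 1 gives a packing of size $k$.

Conversely, take a packing of size $k\ge1$, and let $I$ be the set of bins entered from some $a_j$. One such edge fills a bin, so no $w_e$ enters $I$. Since every $w_e$ has a parent, $I$ is independent. The vertex $a_j$ enters $r$ at most $d$ times and each bin at most once. Hence $k\le d+|I\cap X_j|$ for every $j$. □

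**Theorem 1** *Fix $0<\varepsilon<1/2$. On acyclic graphs without tail consumptions, it is strongly NP-hard to distinguish $\mathrm{OPT}\ge n^{1/2-\varepsilon}$ from $\mathrm{OPT}=0$. Under ETH, no polynomial time algorithm distinguishes $\mathrm{OPT}\ge\sqrt{n/\log^{1+\varepsilon}n}$ from $\mathrm{OPT}=0$ on such instances.*

**Proof:** We blow up Karp's reduction from satisfiability to the clique problem [12]. Take a formula with $m$ clauses of at most three literals each, and a positive integer $T$. Introduce $T$ bins for every occurrence of a literal. Let $X_j$ consist of the bins of the $j$th clause, let $H$ join bins of complementary literals, and put $d=0$.

If the formula is satisfiable, the bins of the true literals form an independent set with at least $T$ members in each $X_j$. Conversely, an independent set that meets every $X_j$ yields a satisfying assignment. By Lemma 1, $\mathrm{OPT}\ge T$ if the formula is satisfiable, and $\mathrm{OPT}=0$ otherwise.

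We have $n\le10m^2T^2$. For $T:=(10m^2)^{\lceil1/(2\varepsilon)\rceil}$, this gives
$$n^{1/2-\varepsilon}\le10m^2\,T^{1-2\varepsilon}\le T.$$
The size of the instance and all its numbers are polynomial in $m$, which proves the first statement.

Under ETH, satisfiability of such formulas cannot be decided in time $2^{o(m)}$ [11]. We may assume that each variable occurs at most three times: replacing it by copies linked in a cycle of implications increases $m$ by only a constant factor. Then at most $3m$ pairs of occurrences are complementary, so $T\le n\le8mT^2$. Choose $\gamma$ with $1/(1+\varepsilon)<\gamma<1$, and put $T:=2^{\lceil m^\gamma\rceil}$. For large $m$ we have $\log^{1+\varepsilon}n\ge8m$, and therefore $T^2\ge n/\log^{1+\varepsilon}n$. The instance is built in time $2^{o(m)}$, which proves the second statement. □

With directed cycles, the $T^2$ small items between complementary occurrences can be replaced by two paths. This shows that the algorithm of Section 4 needs acyclicity.

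**Proposition 2** *Fix $0<\varepsilon<1$. On general graphs without tail consumptions, it is strongly NP-hard to distinguish $\mathrm{OPT}\ge n^{1-\varepsilon}$ from $\mathrm{OPT}=0$.*

**Proof:** Take a formula as above in which every variable occurs with both signs. Introduce $T$ bins of capacity $T$ for each occurrence. Join a vertex $a_j$ to the bins of the $j$th clause by edges of head consumption $T$.

For each variable, introduce a vertex $w$ and two directed paths from $w$ to $r$. One passes through all bins of the positive literal, and the other through all bins of the negative literal. Path edges entering bins have head consumption $1$. Each of these bins also has an edge back to $w$. All remaining consumptions and capacities are $0$.

Given a satisfying assignment, form the $i$th arborescence ($i=1,\dots,T$) as follows. For each variable, take the path of the false literal, and send the bins of the true literal back to $w$. Send $a_j$ to the $i$th bin of a true occurrence in its clause. These $T$ arborescences form a packing.

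Conversely, in a feasible arborescence each $w$ reaches $r$ along one of its two paths. Declare the literal of that path false. Its bins have no room for any $a_j$, so every clause has a true literal.

Finally, $n\le8mT$, and $T:=(8m)^{\lceil1/\varepsilon\rceil}$ gives $T\ge n^{1-\varepsilon}$. □

## 3 Packing Many Arborescences (Hardness)

We now consider acyclic instances with $\mathrm{OPT}\ge\sqrt n$. Let $\alpha(H)$ denote the independence number of $H$. We use the following result of Zuckerman [16], which derandomizes a reduction of Håstad [8]: for every fixed $0<\delta<1/2$, it is NP-hard to distinguish $N$-vertex graphs with $\alpha\ge N^{1-\delta}$ from those with $\alpha\le N^\delta$.

**Theorem 2** *Fix $\kappa\ge1/2$ and write $K:=\lceil n^\kappa\rceil$. On acyclic graphs without tail consumptions, it is strongly NP-hard to distinguish $\mathrm{OPT}\ge K$ from*

*(a) $\mathrm{OPT}\le n^{2\kappa-1+\varepsilon}$, if $\kappa<1$ and $0<\varepsilon<1-\kappa$ is fixed;*

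*(b) $\mathrm{OPT}\le K-n^{1-\varepsilon}$, if $\kappa\ge1$ and $0<\varepsilon<1$ is fixed.*

**Proof:** Let $H_0$ be a graph with $N\ge3$ vertices. Apply the construction of Section 2 to $m$ disjoint copies of $H_0$, with $s=1$ and $X_1=U$. The instance has at most $mN^2$ vertices. Add vertices, each joined to $r$ by an edge of zero consumption, until $n=mN^2$. By Lemma 1,
$$\mathrm{OPT}=d+m\,\alpha(H_0).$$

(a) Put $\delta:=\varepsilon/2$, $d:=0$ and $m:=\lceil N^{(2\kappa-1+\delta)/(1-\kappa)}\rceil$. This choice gives $n^\kappa\le mN^{1-\delta}\le2n^\kappa$. Thus $\alpha(H_0)\ge N^{1-\delta}$ implies $\mathrm{OPT}\ge K$. If $\alpha(H_0)\le N^\delta$, then for large $N$,
$$\mathrm{OPT}\le mN^\delta=\frac{(mN^{1-\delta})^2}{n}\,N^{3\delta}\le4n^{2\kappa-1+3\delta/2}\le n^{2\kappa-1+\varepsilon}.$$

(b) It is NP-hard to decide whether $\alpha(H_0)\ge a$ for a given integer $a\le N$. Put $m:=N^{\lceil2/\varepsilon\rceil}$ and $d:=K-ma$, which is nonnegative because $ma\le n\le K$. If $\alpha(H_0)\ge a$, then $\mathrm{OPT}\ge K$. Otherwise $\mathrm{OPT}\le K-m$, and $m=n/N^2\ge n^{1-\varepsilon}$.

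In both cases, all sizes and numbers are polynomial in $N$. □

## 4 Packing Many Arborescences (A Matching Algorithm)

In this section $G$ is acyclic, and $h$, $t$ and $b$ are arbitrary. When $\mathrm{OPT}$ is much larger than $n$, the usual rounding down suffices.

**Lemma 2** *A packing of size at least $\mathrm{OPT}-n$ can be found in polynomial time.*

**Proof:** Maximize a real number $K$ subject to $x\ge0$, $x(\delta^+(v))=K$ for $v\ne r$, and $c(x,v)\le b(v)$ for all $v$. Round $x$ down. Since outdegrees are less than $n$, every $v\neq r$ keeps at least $\mathrm{OPT}-n$ leaving edge copies. Discard surplus copies and apply Proposition 1. □

For smaller values of $\mathrm{OPT}$ we need a stronger relaxation. Delete all edges $e=(u,v)$ with $h(e)>b(v)$, as no packing uses them. Call a remaining edge $e=(u,v)$ *large* if $h(e)>b(v)/2$, and *small* otherwise. Let $L_v$ be the set of large edges entering $v$. Let $I_v$ consist of the small edges entering $v$ and all edges leaving $v$.

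A packing uses at most one edge of $L_v$, and uses it only once. Accordingly, the set of *modes* of $v$ is $M_v:=L_v\cup\{0\}$. The *residual capacity* of a mode is $\rho_v(e):=b(v)-h(e)$ for $e\in L_v$, and $\rho_v(0):=b(v)$. We express the choice of a mode by Balas's disjunctive formulation [4].

**Definition 1 (The relaxation $P(K)$)** *The variables are $x\in\mathbb R_+^E$ and, for each $v\in V$ and $\mu\in M_v$, a number $p_{v,\mu}\ge0$ and a vector $z_{v,\mu}\in\mathbb R_+^{I_v}$. For every $v$ we require*
$$\sum_{\mu\in M_v}p_{v,\mu}=1,\qquad p_{v,e}=x(e)\quad(e\in L_v),\qquad\sum_{\mu\in M_v}z_{v,\mu}(f)=x(f)\quad(f\in I_v).\tag{1}$$
*For every $v$ and $\mu\in M_v$ we require*
$$c(z_{v,\mu},v)\le\rho_v(\mu)\,p_{v,\mu},\qquad z_{v,\mu}(f)\le Kp_{v,\mu}\quad(f\in I_v),\tag{2}$$
$$z_{v,\mu}(\delta^+(v))=Kp_{v,\mu}\quad\text{if }v\ne r.\tag{3}$$

This linear system has polynomial size. It is feasible for every integer $K$ with $1\le K\le\mathrm{OPT}$. Indeed, let $x$ be the vector of a packing of size $K$. For the mode $\mu$ that the packing uses at $v$, put $p_{v,\mu}=1$ and $z_{v,\mu}=x|_{I_v}$, and set the variables of the other modes to zero.

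We also use the rounding argument of Lenstra, Shmoys and Tardos [13]. We include a proof because we need upper bounds on the variables and a bound on the support.

**Lemma 3** *Let $F$ be the edge set of a bipartite graph with sides $J$ and $W$, and let $F_u$ be the set of edges at a vertex $u$. Let $h:F\to\mathbb Q_+$, let $k$ be a positive integer, and let $\xi\in[0,k]^F$ be rational with $\xi(F_j)\in\{k,2k\}$ for all $j\in J$. One can find in polynomial time an integer vector $\eta\in[0,k]^F$ with at most $3|J|+|W|$ nonzero entries such that $\eta(F_j)=\xi(F_j)$ for all $j\in J$ and*
$$\sum_{f\in F_w}h(f)\eta(f)\le\sum_{f\in F_w}h(f)\xi(f)+\max_{f\in F_w}h(f)\qquad(w\in W,\ F_w\neq\emptyset).$$

**Proof:** Consider the polytope of vectors in $[0,k]^F$ that have the same sums as $\xi$ at $J$ and no larger $h$-weighted sums at $W$. Compute an extreme point $\xi^*$, and put $F':=\{f:0<\xi^*(f)<k\}$.

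No connected component of $F'$ has more edges than vertices. Otherwise some nonzero vector supported on that component would have zero sums at $J$ and zero weighted sums at $W$, contradicting extremality. Hence $|F'|\le|J|+|W|$, and $F'$ can be oriented so that all indegrees are at most one. At most two edges at each $j\in J$ have value $k$, so $\xi^*$ has at most $3|J|+|W|$ nonzero entries.

Suppose that $j\in J$ has $\ell\ge1$ edges with nonintegral values. Their fractional parts add up to an integer $\ell'\le\ell-1$, and at least $\ell-1$ of these edges are oriented away from $j$. Round up $\ell'$ of the edges oriented away from $j$, and round down all the others. At most one edge is rounded up at each $w\in W$. □

The next lemma is the core of the algorithm. Only $O(n/K)$ vertices depend mainly on large edges, and each of them can be given $\Omega(K)$ private candidates for such edges. The difficulty is that a vertex accepting a large edge loses capacity needed for its other children and for its own leaving edges. We arrange the small edges so that this interference is described by a graph with only $O(n)$ edges. Choosing an $O(k/K)$ fraction of the candidates at random then creates $O(nk^2/K^2)$ conflicts. These can be removed when $nk$ is small compared with $K^2$.

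**Lemma 4** *Let $K$ and $k$ be positive integers with $K\le2n$ and $256nk\le K^2$. From a rational solution of $P(K)$, a packing of size $k$ can be constructed in deterministic polynomial time.*

**Proof:** The assumptions imply
$$K\ge128k,\qquad nk/K\le K/256.\tag{4}$$
Summing (2) and (3) over the modes and using (1), we obtain
$$x(L_v)\le1,\qquad c(x|_{I_v},v)\le b(v),\qquad x(\delta^+(v))=K\quad(v\ne r).\tag{5}$$

*Step 1: Classifying the vertices.* Let $g(v)$ be the total $x$-value of the large edges leaving $v$. By (5), $\sum_vg(v)\le n$. Call $v$ *heavy* if $g(v)\ge K/2$. There are at most $2n/K$ heavy vertices.

An edge $f$ leaving $v$ is *cheap* if $t(f)\le b(v)/(4k)$. By (5), the edges leaving $v$ that are not cheap have total $x$-value at most $4k$. (If $b(v)=0$, their total value is zero.)

Let $v\ne r$ be a vertex that is not heavy, and let $C_v$ be the set of its cheap small leaving edges. Then $x(C_v)\ge K/2-4k\ge16k$. Call $v$ *spread* if
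$$\sum_{f\in C_v}\min\{x(f)/8,\ k\}\ge2k,\tag{6}$$
and *concentrated* otherwise.

If $v$ is concentrated, then some term in (6) is truncated, so some edge $f_v\in C_v$ has $x(f_v)>8k$. The other terms add up to less than $k$, so $x(C_v\setminus\{f_v\})<8k$. Therefore
$$K-x(f_v)\le g(v)+12k.\tag{7}$$
For $w\in V$, let $D_w$ be the set of concentrated vertices $v$ for which $f_v$ enters $w$.

*Step 2: Reserving residual capacity.* Define
$$\theta_w:=\frac1K\Big(13k+g(w)+\sum_{v\in D_w}g(v)\Big).$$
The sets $D_w$ are disjoint, so
$$\sum_w\theta_w\le(13kn+2n)/K.\tag{8}$$
Call $w$ *available* if $w\ne r$, $w$ is not heavy, and $x(L_w)>\theta_w$. Only available vertices will receive large edges.

Fix an available vertex $w$, and note that $\theta_w<1$. Order $L_w$ by nondecreasing residual capacity. Choose an edge $e^*\in L_w$ and numbers $\lambda_e\in[0,1]$, equal to $1$ before $e^*$ and to $0$ after $e^*$, such that $\sum_{e\in L_w}\lambda_ex(e)=\theta_w$. Put
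$$R_w:=\rho_w(e^*),\qquad\bar z_w:=\sum_{e\in L_w}\lambda_ez_{w,e},\qquad x'(e):=(1-\lambda_e)x(e)\quad(e\in L_w).$$
The choice of the order gives
$$h(e)+R_w\le b(w)\quad\text{for every }e\in L_w\text{ with }x'(e)>0.\tag{9}$$
From (1)–(3) we get
$$\bar z_w\le x|_{I_w},\qquad c(\bar z_w,w)\le\theta_wR_w\le R_w,\qquad\bar z_w(\delta^+(w))=\theta_wK.\tag{10}$$

The vector $\bar z_w$ accounts for the concentrated children of $w$. With $\lambda_0:=0$, every $f\in I_w$ satisfies
$$x(f)-\bar z_w(f)=\sum_{\mu\in M_w}(1-\lambda_\mu)z_{w,\mu}(f)\le K\sum_{\mu\in M_w}(1-\lambda_\mu)p_{w,\mu}=K(1-\theta_w).$$
Together with (7), this yields
$$\bar z_w(f_v)\ge\theta_wK-g(v)-12k\ge k\qquad(v\in D_w).\tag{11}$$

It also provides leaving edges for $w$. Put $\tau_w:=\sum_{f\in\delta^+(w)}t(f)\bar z_w(f)$, and let $C'_w$ be the set of small edges $f$ leaving $w$ with $t(f)\le\tau_w/k$. Among the edges leaving $w$, the large ones have total $\bar z_w$-value at most $g(w)$. Those with $t(f)>\tau_w/k$ have total $\bar z_w$-value at most $k$. Hence
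$$\bar z_w(C'_w)\ge\theta_wK-g(w)-k\ge8k.\tag{12}$$

*Step 3: Finding candidates for the heavy vertices.* Put $x':=0$ on $L_w$ for every $w$ that is not available. In passing from $x$ to $x'$, the set $L_w$ loses at most $1$ if $w$ is heavy or is the root, and at most $\theta_w$ otherwise. By (8), (4) and $1\le2n/K$, the total loss is at most
$$\frac{13kn+2n}{K}+\frac{2n}{K}+1\le\frac{19kn}{K}\le\frac{19K}{256}.$$
Thus the cheap large edges leaving any one heavy vertex have total $x'$-value at least
$$\frac K2-\frac{19K}{256}-4k\ \ge\ \frac{101K}{256}\ \ge\ q:=\Big\lceil\frac K3\Big\rceil,$$
where we used $K\ge128k\ge128$.

We also have $x'(L_w)\le1$ for every $w$. By the integrality of bipartite flows, we can therefore find $q$ cheap large edges with $x'>0$ leaving each heavy vertex, such that all the edges found have distinct heads. We call these edges *candidates*. Their heads are available.

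*Step 4: Rounding the small edges.* We create three kinds of *requests*. Each has a set of allowed edges and a fractional assignment to them.

- A concentrated vertex $v$ has a *regular request* for $k$ copies of $f_v$. Its fractional assignment is $k\le x(f_v)/8$.
- A spread vertex $v$ has a *regular request* for $2k$ copies of edges of $C_v$. By (6), it has a fractional assignment with value at most $\min\{x(f)/8,k\}$ on each edge $f$.
- An available vertex $w$ has, in addition, a *reserve request* for $k$ copies of edges of $C'_w$. By (10) and (12), it has a fractional assignment with value at most $\min\{x(f)/8,k\}$ on each edge $f$.

Apply Lemma 3 with $J$ the set of requests and $W=V$. Each allowed edge $f$ joins its request to the head of $f$ and has weight $h(f)$.

An edge of $G$ is allowed for at most two requests. By (5), the fractional head consumption at a vertex $w$ is thus at most $b(w)/4$. All allowed edges are small, so after rounding
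$$\text{the copies assigned to all requests have total head consumption at most }\tfrac34b(w)\text{ at }w.\tag{13}$$
No request receives more than $k$ copies of one edge. Since $|J|\le2n$, at most $7n$ pairs of a request and an edge have a nonzero value.

*Step 5: Building the conflict graph.* We define an undirected graph $\Gamma$ on $V$.

For each spread vertex, list the $2k$ copies assigned to its regular request as $e_1,\dots,e_{2k}$, with equal edges consecutive. Form the $k$ pairs $(e_i,e_{i+k})$, and join the two heads of each pair in $\Gamma$. These heads are distinct, because no edge occurs more than $k$ times and $G$ has no parallel edges. If the list contains $\ell$ different edges, then the pair changes at most $\ell-1$ times as $i$ runs from $1$ to $k$. So the request contributes at most $\ell$ edges to $\Gamma$.

For each available vertex $w$, join $w$ in $\Gamma$ to the head of every edge assigned to its reserve request.

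By Step 4, $\Gamma$ has at most $7n$ edges, and it has no loops.

*Step 6: Choosing the large edges.* We use the deletion method, as in the probabilistic proof of the weak form of Turán's theorem [1]. Independently for each heavy vertex, choose $2k$ of its $q$ candidates uniformly at random, and mark their heads. Two distinct vertices are both marked with probability at most $(2k/q)^2\le36k^2/K^2$. The expected number of edges of $\Gamma$ with both ends marked is therefore at most
$$7n\cdot\frac{36k^2}{K^2}\le\frac{252}{256}\,k<k.$$

An outcome with fewer than $k$ such edges is found by the method of conditional expectations, deciding on the candidates one at a time. At every stage the remaining choices are independent uniform subsets of known sizes, so each conditional expectation is computable in polynomial time.

Unmark one end of each such edge. Every heavy vertex still has at least $k$ candidates with marked heads, and we keep exactly $k$ of them. The set $S$ of heads of the kept candidates is independent in $\Gamma$. It consists of available vertices, so it contains neither the root nor a heavy vertex.

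*Step 7: Assembling the packing.* We give each $v\ne r$ exactly $k$ leaving edge copies.

- If $v$ is heavy, it takes its $k$ kept candidates.
- If $v\in S$, it takes the copies assigned to its reserve request. Their heads are outside $S$, as $S$ is independent.
- If $v\notin S$ is spread, it takes from each of its $k$ pairs an edge whose head is outside $S$. Such an edge exists, as $S$ is independent.
- If $v\notin S$ is concentrated, it takes $k$ copies of $f_v$.

Let $y$ be the resulting vector. It remains to check the capacities.

Suppose that $w\notin S$. No large edge of $y$ enters $w$, so its head consumption is at most $\frac34b(w)$ by (13). The edges of $y$ leaving $w$ are cheap, so its tail consumption is at most $\frac14b(w)$.

Suppose that $w\in S$. Exactly one large edge $e$ of $y$ enters $w$, and $x'(e)>0$. The only other edges of $y$ entering $w$ are edges $f_v$ with $v\in D_w$, each used $k$ times. The $k$ copies leaving $w$ belong to $C'_w$, so they consume at most $\tau_w$. By (11), (10) and (9),
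$$c(y,w)\le h(e)+k\sum_{v\in D_w}h(f_v)+\tau_w\le h(e)+c(\bar z_w,w)\le h(e)+R_w\le b(w).$$

Proposition 1 now turns $y$ into a packing of size $k$. □

**Theorem 3** *On acyclic graphs without parallel edges, with arbitrary head and tail consumptions, a packing of size at least*
$$\max\left\{\left\lfloor\frac{\min\{\mathrm{OPT},2n\}^2}{256n}\right\rfloor,\ \mathrm{OPT}-n\right\}$$
*can be found in deterministic polynomial time. This size is at least $\lfloor\mathrm{OPT}^2/(\mathrm{OPT}+256n)\rfloor$ and at least $\lfloor\mathrm{OPT}/(16\sqrt n)\rfloor$.*

**Proof:** For each $K=1,\dots,2n$, put $k:=\lfloor K^2/(256n)\rfloor$, and apply Lemma 4 if $k\ge1$ and $P(K)$ is feasible. Apply Lemma 2 as well, and return the largest packing obtained, which may be empty. Since $P(K)$ is feasible for all $K\le\mathrm{OPT}$, the displayed bound holds.

If $\mathrm{OPT}\le2n$, the first term is $\lfloor a^2\rfloor$ with $a:=\mathrm{OPT}/(16\sqrt n)$. Both further bounds follow, since $a^2\ge\mathrm{OPT}^2/(\mathrm{OPT}+256n)$ and $\lfloor a^2\rfloor\ge\lfloor a\rfloor$.

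If $\mathrm{OPT}>2n$, they follow from $\mathrm{OPT}-n\ge\mathrm{OPT}/2$ and
$$(\mathrm{OPT}-n)(\mathrm{OPT}+256n)-\mathrm{OPT}^2=255n\,\mathrm{OPT}-256n^2>0.\qquad\square$$

Under ETH, Theorems 1 and 3 place the smallest promised value of $\mathrm{OPT}$ that allows one arborescence of an acyclic graph to be found in polynomial time between $\sqrt{n/\log^{1+\varepsilon}n}$ and $16\sqrt n$. We do not know whether $O(\sqrt{n/\log n})$ suffices.
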